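\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\df}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{\bf A short proof of the multivariate strong invariance principle for time in-homogeneous cyclic MCMC samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output analysis for cyclic Markov chain Monte Carlo (MCMC) samplers, such as deterministic scan Gibbs samplers, rests on a multivariate strong invariance principle (SIP) due to Li and Qin.
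We give a short proof of this SIP that uses neither regeneration nor any existing strong approximation theorem.
The partial sums are approximated by a continuous martingale, and a small amount of added noise makes the vector of its dyadic increments exactly Gaussian.
The argument yields more than the original statement.
It needs no minorization condition, allows a singular asymptotic covariance matrix, and requires a lower order of polynomial ergodicity.
\end{abstract}

\section{Introduction}

Many MCMC algorithms run through a fixed list of updates, each of which preserves the target distribution.
The Gibbs sampler with a deterministic scan is the standard example.
If the state is recorded after every update, the output is a time in-homogeneous Markov chain with periodic transition laws.
Batch means estimators and sequential stopping rules are justified by approximating the partial sums of the output with a Gaussian random walk \citep{jones2006,vats2019,liqin2024}.
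This paper gives a direct construction of that random walk.

Write $\{X_t\}_{t=0}^\infty$ for the chain, $(\mathcal{X},\mathcal{F})$ for its state space and $\pi$ for the target.
The law of $X_0$ is arbitrary.
Let $f:\mathcal{X}\to\mathbb{R}^d$ have mean $\theta=\pi(f)$ and asymptotic covariance matrix $\Sigma$, and let $\Gamma$ be a $d\times d$ matrix with $\Gamma\Gamma^\top=\Sigma$.
We say that an SIP holds with rate $\phi$ if some extension of the probability space carries i.i.d.\ standard normal vectors $C(1),C(2),\dots$ in $\mathbb{R}^d$ such that, almost surely,
\begin{equation}\label{eqn:sip}
\left|\sum_{t=1}^n (f(X_t)-\theta)-\Gamma\sum_{t=1}^n C(t)\right|=O(\phi(n)) \quad\text{as } n\to\infty .
\end{equation}
Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the length of an interval.

Results of this form have a long history.
\citet{kuelbs1980} obtained a rate slightly below $n^{1/2}$ for mixing sequences of vectors.
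For $d=1$, explicit rates were found by \citet{csaki1995} for regenerative chains and by \citet{merlevede2012} for mixing sequences.
The martingale embedding of \citet{strassen1967} does not extend to $d\geq2$ \citep{monrad1991}, although \citet{cuny2021} reached $n^{1/p}$, up to logarithms, for classes of vector-valued martingales with $2<p\leq3$.
\citet{liu2009} and \citet{liwu2026} proved multivariate SIPs with rate $n^{1/p}$ for functions of i.i.d.\ sequences.
Homogeneous Markov chains were treated through regeneration by \citet{banerjee2024} and \citet{pengel2024}.
For cyclic chains, \citet[Theorem 3]{liqin2024} proved \eqref{eqn:sip} with $\phi(n)=n^\rho$ for every $\rho>\max\{1/(2+\gamma),1/4\}$.
They assume a moment of order $2+\gamma+\gamma^*$, polynomial ergodicity of order greater than $1+\gamma+(2+\gamma)^2/\gamma^*$, a one-step minorization, and a nonsingular~$\Sigma$.

Their proof, like that of \citet{banerjee2024}, reduces the problem to another SIP.
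It splits an auxiliary chain, bounds the moments of the tours, and uses a central limit theorem to show that the tour sums are nondegenerate.
It then applies the theorem of \citet{liu2009}, and removes the random clock by a theorem on Brownian increments.
The Gaussian coupling itself is constructed inside the cited SIP.

We use none of these steps.
Our coupling comes from the elementary fact that a continuous martingale with deterministic total quadratic variation has a Gaussian terminal value.
We apply this fact once, to the vector of all dyadic increments of a martingale, after adding enough noise to make the quadratic variation deterministic (Lemma~\ref{lem:coupling}).
The amount of noise needed is controlled by first and second moment estimates.
Apart from basic stochastic calculus and the Riesz--Thorin theorem, only the two textbook facts in Section~\ref{ssec:facts} are used.

Several ingredients are borrowed.
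Martingale approximation through the Poisson equation goes back to \citet{gordin1978}.
Representing a random variable or a discrete martingale by a Brownian martingale is classical \citep{bass1983,montgomery1998}, and was used for high-dimensional central limit theorems by \citet{eldan2020}.
Stopping a martingale and completing its quadratic variation with a Gaussian term is an old device, used in high dimensions by \citet{belloni2018} and \citet{cattaneo2025}.
The closest work in method is that of \citet{bonnerjee2026} on random fields.
They pass to Haar coordinates and then invoke the coupling theorem of \citet{cattaneo2025} in the maximum norm.
In our setting the martingale is continuous, so the completion is exact and no normal approximation theorem is needed.

Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:main} states the SIP, deduces the theorem of Li and Qin from it, and gives the proof.
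The supporting moment estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Time homogeneous Markov chains}

Let $K$ be a transition kernel with stationary distribution $\pi$.
We write $\nu K$ and $K\varphi$ for its action on measures and on functions, and $\|\nu-\nu'\|_{\TV}=\sup_A|\nu(A)-\nu'(A)|$.
The kernel is Harris ergodic if $\|K^t(x,\cdot)-\pi\|_{\TV}\to0$ for every $x$.
By dominated convergence, $\|\nu K^t-\pi\|_{\TV}\to0$ then holds for every probability measure $\nu$.
A Harris ergodic kernel is called polynomially ergodic of order $q$ if there is a function $R$ with values in $[0,\infty]$ and $\pi(R)<\infty$ such that
\begin{equation}\label{eqn:ergodic}
\|K^t(x,\cdot)-\pi\|_{\TV}\leq R(x)\,t^{-q}\quad\text{for all } x \text{ and all } t\geq1 .
\end{equation}
Geometric ergodicity and polynomial ergodicity of a higher order both imply \eqref{eqn:ergodic}, so these cases are included.

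\subsection{Time in-homogeneous cyclic Markov chains}

Let $K_1,\dots,K_k$ be kernels on $(\mathcal{X},\mathcal{F})$ that preserve $\pi$.
The cyclic chain moves from $X_{kt+i-1}$ to $X_{kt+i}$ according to $K_i$.
One full cycle has kernel $\tilde K=K_1\cdots K_k$.
For the chain started from $\pi$, and for $j,l\geq0$, put $\psi(j,l)=E\{(f(X_j)-\theta)(f(X_{j+l})-\theta)^\top\}$.
This matrix has period $k$ in $j$.
The asymptotic covariance matrix is
\begin{equation}\label{eqn:sigma}
\Sigma=\frac1k\sum_{j=1}^{k}\left[\psi(j,0)+\sum_{l=1}^\infty\{\psi(j,l)+\psi(j,l)^\top\}\right].
\end{equation}

\subsection{Two facts about couplings}\label{ssec:facts}

\begin{enumerate}
\item[(T)] \emph{Transfer} \citep[Theorem 6.10]{kallenberg2002}.
Let $\xi$ and $\xi'$ have the same law, let $\eta'$ be defined together with $\xi'$ and take values in a Polish space, and let $\vartheta$ be a standard normal variable independent of $\xi$.
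Then there is a measurable function $\eta$ of $(\xi,\vartheta)$ such that $(\xi,\eta)$ has the law of $(\xi',\eta')$.
\item[(E)] \emph{Exact coupling} \citep{goldstein1979}.
Let $\{\xi_t\}$ and $\{\xi'_t\}$ be random sequences in $\mathbb{R}^d$.
If the total variation distance between the laws of $\{\xi_t\}_{t>m}$ and $\{\xi'_t\}_{t>m}$ tends to zero as $m\to\infty$, then the sequences can be coupled so that, almost surely, $\xi_t=\xi'_t$ for all large $t$.
\end{enumerate}

\section{Main Results}\label{sec:main}

\subsection{Sufficient conditions for an SIP}

\begin{theorem}\label{thm:sip}
Let $2<p\leq4$ and $r>p$.
Suppose that $\pi(|f|^r)<\infty$ and that $\tilde K$ is polynomially ergodic of order
\[
q>\frac{(p-1)r}{r-p}.
\]
Then the series in \eqref{eqn:sigma} converges absolutely and, for every initial distribution, the SIP \eqref{eqn:sip} holds with $\phi(n)=n^{1/p}(\log n)^3$.
\end{theorem}

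The proof occupies Sections~\ref{ssec:gauss} to~\ref{ssec:proof}.
We first check that the theorem contains that of Li and Qin, whose ergodicity assumption concerns an auxiliary chain.

\begin{condition}\label{con:aux}
There are a kernel $K_U$, an integer $k_0\geq1$ and measurable maps $g_0,\dots,g_k$ with the following properties.
Whatever the law of $X_0$, the sequence $U_t=g_0(X_{kt},\dots,X_{kt+k_0-1})$ is a Markov chain with kernel $K_U$, and $X_{kt+i}=g_i(U_t,U_{t+1})$ for $t\geq0$ and $1\leq i\leq k$.
\end{condition}

\begin{corollary}\label{cor:lq}
Let Condition~\ref{con:aux} hold, and let $\gamma,\gamma^*>0$.
If $\pi(|f|^{2+\gamma+\gamma^*})<\infty$ and $K_U$ is polynomially ergodic of order $q>1+\gamma+(2+\gamma)^2/\gamma^*$, then \eqref{eqn:sip} holds with $\phi(n)=n^\rho$ for every $\rho>\max\{1/(2+\gamma),1/4\}$ and every initial distribution.
\end{corollary}

This is Theorem 3 of \citet{liqin2024} without two of its hypotheses, the one-step minorization of $K_U$ and the positive definiteness of $\Sigma$.

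\begin{proof}
Let $\pi_U$ and $R_U$ be the stationary distribution of $K_U$ and its function in \eqref{eqn:ergodic}.
Let $\nu_x$ be the law of $U_0$ when $X_0=x$.
If $X_0\sim\pi$, all the $U_t$ have the same law, which must be $\pi_U$ by Harris ergodicity.
Hence $\int\nu_x\,\pi(\df x)=\pi_U$, and $g_k(U_0,U_1)\sim\pi$ when $U_0\sim\pi_U$.
Since $X_{kt}=g_k(U_{t-1},U_t)$,
\[
\|\tilde K^t(x,\cdot)-\pi\|_{\TV}\leq\|\nu_xK_U^{t-1}-\pi_U\|_{\TV}\leq2^q\{1+\nu_x(R_U)\}\,t^{-q}.
\]
The middle term tends to zero for every $x$, and $x\mapsto\nu_x(R_U)$ is $\pi$-integrable.
So $\tilde K$ is polynomially ergodic of order $q$.
Now apply Theorem~\ref{thm:sip} with $p=\min\{2+\gamma,4\}$ and $r=2+\gamma+\gamma^*$, noting that
\[
\frac{(p-1)r}{r-p}\leq1+\gamma+\frac{(1+\gamma)(2+\gamma)}{\gamma^*}<q. \qedhere
\]
\end{proof}

\subsection{A Gaussian construction}\label{ssec:gauss}

Fix an integer $\ell\geq1$ and put $n=2^\ell$.
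Let $\mathcal{D}$ be the family of the $2n-1$ dyadic subintervals of $[n,2n)$ with lengths $1,2,4,\dots,n$.
For a process $M$ and an interval $I=[s,t)$, write $M(I)=M_t-M_s$.
Given a continuous martingale $M$ in $\mathbb{R}^d$, with quadratic variation matrix $\qv{M}$, and a positive semidefinite matrix $\Lambda$, define
\begin{equation}\label{eqn:Delta}
\Delta=\left(\sum_{I\in\mathcal{D}}\bigl|\qv{M}(I)-|I|\Lambda\bigr|^2\right)^{1/2}.
\end{equation}
The next lemma puts $M$ within $\sqrt{\Delta}$ of a Gaussian random walk, up to logarithms.

\begin{lemma}\label{lem:coupling}
Let $\{M_s\}_{n\leq s\leq2n}$ be a bounded continuous martingale for a filtration $\{\mathcal{H}_s\}$, with $M_n=0$, and let $\sigma>0$.
From $M$ and auxiliary variables independent of $\mathcal{H}_{2n}$, one can construct i.i.d.\ $\mathcal{N}(0,\Lambda)$ vectors $G_n,\dots,G_{2n-1}$, jointly independent of $\mathcal{H}_n$, such that
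\[
P\left(\max_{t=n,\dots,2n}\left|M_t-\sum_{j=n}^{t-1}G_j\right|>5\sqrt d\,\sigma\ell^{3/2}\right)\leq P\left(2\sqrt\ell\,\Delta\geq\sigma^2\right)+\frac{4d}{n}.
\]
\end{lemma}

\begin{proof}
Stack the dyadic increments into one continuous martingale
\[
V_s=\bigl(M(I\cap[n,s))\bigr)_{I\in\mathcal{D}}\in\mathbb{R}^{d(2n-1)},\qquad n\leq s\leq2n .
\]
The $(I,J)$ block of $\qv{V}_{2n}$ is $\qv{M}(I\cap J)$.
Let $S_0$ be the matrix with blocks $|I\cap J|\Lambda$, and let $S=S_0+\sigma^2\,\mathrm{Id}$.
Two dyadic intervals are disjoint or nested, so each member of $\mathcal{D}$ equals $I\cap J$ for at most $2(\ell+1)\leq4\ell$ ordered pairs $(I,J)$.
Therefore
\begin{equation}\label{eqn:frob}
|\qv{V}_{2n}-S_0|\leq2\sqrt\ell\,\Delta .
\end{equation}

Let $\tau$ be the first time at which $S-\qv{V}_s$ is singular, or $2n$ if there is no such time.
By continuity, $S-\qv{V}_\tau$ is positive semidefinite.
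Take a standard normal vector $\zeta$ independent of $\mathcal{H}_{2n}$, and set
\[
\Xi=V_\tau+(S-\qv{V}_\tau)^{1/2}\zeta .
\]
Integrating out $\zeta$ gives, for every vector $x$,
\[
E\bigl(e^{\mathrm{i}x^\top\Xi}\mid\mathcal{H}_n\bigr)
=e^{-x^\top Sx/2}\,E\bigl(e^{\mathrm{i}x^\top V_\tau+x^\top\qv{V}_\tau x/2}\mid\mathcal{H}_n\bigr)
=e^{-x^\top Sx/2},
\]
because the exponential local martingale is bounded up to time $\tau$.
Thus $\Xi\sim\mathcal{N}(0,S)$, independently of $\mathcal{H}_n$.
But $\mathcal{N}(0,S)$ is also the law of $(\sum_{j\in I}G_j)_{I\in\mathcal{D}}+\sigma\zeta'$, where the $G_j$ are i.i.d.\ $\mathcal{N}(0,\Lambda)$ and $\zeta'$ is an independent standard normal vector.
By (T), we can construct such $G_j$ and $\zeta'$ from $\Xi$ and one more independent variable so that this sum equals $\Xi$.
They too are independent of $\mathcal{H}_n$.

Consider the event $\{2\sqrt\ell\,\Delta<\sigma^2\}\in\mathcal{H}_{2n}$.
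On it, \eqref{eqn:frob} shows that the eigenvalues of $S-\qv{V}_{2n}$ lie in $(0,2\sigma^2)$.
As $\qv{V}$ is increasing, $\tau=2n$, and the two expressions for $\Xi$ give
\[
\left(M(I)-\sum_{j\in I}G_j\right)_{I\in\mathcal{D}}=\sigma\zeta'-(S-\qv{V}_{2n})^{1/2}\zeta .
\]
The coordinates of $\sigma\zeta'$ are $\mathcal{N}(0,\sigma^2)$.
Given $\mathcal{H}_{2n}$, those of the last term are centered normal with variance at most $2\sigma^2$.
Each of these fewer than $4dn$ variables exceeds $2\sqrt\ell$ standard deviations in absolute value with probability at most $e^{-2\ell}\leq n^{-2}$.
So, outside a further event of probability $4d/n$, all coordinates on the left are at most $2(1+\sqrt2)\sigma\sqrt\ell\leq5\sigma\sqrt\ell$ in absolute value.
Finally, each $[n,t)$ is a disjoint union of at most $\ell$ members of $\mathcal{D}$.
\end{proof}

\subsection{A martingale approximation}\label{ssec:mart}

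In this subsection the hypotheses of Theorem~\ref{thm:sip} hold and $X_0\sim\pi$.
The blocks
\[
Z_t=(X_{k(t-1)+1},\dots,X_{kt}),\qquad t\geq1,
\]
form a stationary homogeneous Markov chain.
Denote its kernel by $Q$, its marginal law by $\mu$, and the norm of $L^b(\mu)$ by $\|\cdot\|_b$.
Put $F(x_1,\dots,x_k)=\sum_{i=1}^k(f(x_i)-\theta)$, so that $\mu(F)=0$ and $\|F\|_r<\infty$.
The symbol $\lesssim$ hides constants that depend only on the kernels, $f$, $p$, $q$ and $r$.
Define
\begin{equation}\label{eqn:exponents}
a=\frac{(p-1)r}{r-1},\qquad \delta=\frac1a-\frac1r=\frac{r-p}{(p-1)r}.
\end{equation}
Then $1/a+1/r<1$, and the assumption on $q$ reads $q\delta>1$.

\begin{lemma}\label{lem:mixing}
If $1\leq b<c<\infty$ and $1/b-1/c=\delta$, then every vector- or matrix-valued $\varphi\in L^c(\mu)$ satisfies
\begin{equation}\label{eqn:mixing}
\sum_{j=0}^\infty\|Q^j\varphi-\mu(\varphi)\|_b\lesssim\|\varphi\|_c .
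\end{equation}
In particular, $h=\sum_{j\geq0}Q^jF$ lies in $L^a(\mu)$ and solves $h-Qh=F$.
The series \eqref{eqn:sigma} converges absolutely, and $\Lambda:=k\Sigma$ is positive semidefinite and equals $\mu(v)$, where
\[
v=hh^\top-(Qh)(Qh)^\top=Fh^\top+(Qh)F^\top .
\]
\end{lemma}

The proof, an interpolation argument, is in Appendix~\ref{proof:mixing}.

The function $h$ need not have $p$ moments, so we truncate it.
For $\ell\geq1$ let
\[
n=2^\ell,\qquad \lambda=n^{1/p},
\]
and let $u=u_\ell$ be obtained from $h$ by clipping each coordinate to $[-\lambda,\lambda]$.
The next lemma, proved in Appendix~\ref{proof:clip}, shows that $u$ almost solves the Poisson equation.

\begin{lemma}\label{lem:clip}
Let $e=F-(u-Qu)$ and $v_\lambda=uu^\top-(Qu)(Qu)^\top$.
Then $\|e\|_1\lesssim\lambda^{1-p}$ and $\|v_\lambda-v\|_1\lesssim\lambda^{2-p}$.
\end{lemma}

We now interpolate the martingale differences $u(Z_{t+1})-Qu(Z_t)$ in continuous time.
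The variables $\chi_t=(u_\ell(Z_t),Qu_\ell(Z_t))_{\ell\geq1}$ take values in a Polish space.
By repeated use of (T), a copy of $\{\chi_t\}$ can be generated from a scalar Brownian motion $W$, with $\chi_t$ a function of $\chi_1,\dots,\chi_{t-1}$ and $W_t-W_{t-1}$.
By (T) again, we may define $W$ on an extension of the space of the chain so that this copy is $\{\chi_t\}$ itself.
Let $\{\mathcal{G}_s\}$ be the completed filtration of $W$.
Then $\chi_t$ is $\mathcal{G}_t$-measurable and
\[
E\{u(Z_{t+1})\mid\mathcal{G}_t\}=E\{u(Z_{t+1})\mid\chi_1,\dots,\chi_t\}=Qu(Z_t).
\]
The last equality follows from the Markov property, since $Qu(Z_t)$ is a component of $\chi_t$.
Define the bounded martingale
\[
M_s=E\left[\sum_{j=n}^{2n-1}\{u(Z_{j+1})-Qu(Z_j)\}\;\middle|\;\mathcal{G}_s\right],\qquad n\leq s\leq2n .
\]
Every martingale in a Brownian filtration has a continuous version \citep[Theorem V.3.4]{revuz1999}, and we take that version.
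We have $M_n=0$ and $M_{j+1}-M_j=u(Z_{j+1})-Qu(Z_j)$, so
\begin{equation}\label{eqn:approx}
\sum_{j=n}^{t-1}F(Z_j)=M_t+u(Z_n)-u(Z_t)+\sum_{j=n}^{t-1}e(Z_j),\qquad t=n,\dots,2n .
\end{equation}

\begin{lemma}\label{lem:bracket}
For this $M$ and $\Lambda=k\Sigma$, the quantity \eqref{eqn:Delta} satisfies $E\Delta\lesssim\ell\lambda^2$.
\end{lemma}

This follows from It\^o's formula and three second moment bounds; see Appendix~\ref{proof:bracket}.

\subsection{Establishing the SIP}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:sip}]
Suppose first that $X_0\sim\pi$.
For $\ell=1,2,\dots$ in turn, apply Lemma~\ref{lem:coupling} to the martingale above, with $\sigma=\lambda\ell^{3/2}$ and fresh auxiliary variables.
Take $\mathcal{H}_s$ to be generated by $\mathcal{G}_s$ and the auxiliary variables of the earlier stages.
These are independent of $W$, so $M$ remains a martingale with the same quadratic variation.
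The $G_j$ of the earlier stages are $\mathcal{H}_n$-measurable, and hence independent of the new ones.
Adding an independent $G_1$, we obtain an i.i.d.\ $\mathcal{N}(0,\Lambda)$ sequence $\{G_j\}_{j\geq1}$.

By Markov's inequality, Lemmas~\ref{lem:clip} and~\ref{lem:bracket}, and $n=\lambda^p$,
\[
P\left(2\sqrt\ell\,\Delta\geq\sigma^2\right)\lesssim\ell^{-3/2},\qquad
P\left(\sum_{j=n}^{2n-1}|e(Z_j)|>\lambda\ell^3\right)\lesssim\ell^{-3}.
\]
These bounds and $4d/n$ are summable in $\ell$.
Since $|u|\leq\sqrt d\,\lambda$, the Borel--Cantelli lemma and \eqref{eqn:approx} show that, almost surely,
\[
\max_{2^\ell\leq t\leq2^{\ell+1}}\left|\sum_{j=2^\ell}^{t-1}\{F(Z_j)-G_j\}\right|=O(2^{\ell/p}\ell^3).
\]
Summing over $\ell\leq\log_2m$ gives $|\sum_{j=1}^m\{F(Z_j)-G_j\}|=O(\phi(m))$ almost surely.

As $\Lambda=k\Gamma\Gamma^\top$, (T) provides i.i.d.\ standard normal vectors $C(t)$ such that
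\[
G_j=\Gamma\{C(kj-k+1)+\dots+C(kj)\}\quad\text{for all } j .
\]
This proves \eqref{eqn:sip} along the multiples of $k$.
Any other partial sum has fewer than $k$ additional terms.
The variables $|f(X_t)|^p$ are identically distributed and integrable, as are the $|C(t)|^p$.
Hence $|f(X_t)|+|C(t)|=O(t^{1/p})$ almost surely, by the Borel--Cantelli lemma, and \eqref{eqn:sip} follows.

Now let $X_0\sim\nu$.
Put $\xi_t=f(X_t)$, and let $\{\xi'_t\}$ be the corresponding sequence for the chain started from $\pi$.
The laws of $\{\xi_t\}_{t>m}$ and $\{\xi'_t\}_{t>m}$ are at total variation distance at most $\|\nu\tilde K^{\lfloor m/k\rfloor}-\pi\|_{\TV}$, which tends to zero.
By (E) and (T), we can define $\{\xi'_t\}$ on an extension of the space of the chain so that $\xi_t=\xi'_t$ eventually.
By (T) and the case already proved, a further extension carries $\{C(t)\}$ for which \eqref{eqn:sip} holds with $\xi'_t$ in place of $f(X_t)$.
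The partial sums of $\xi_t-\xi'_t$ are almost surely bounded, so \eqref{eqn:sip} holds for $f(X_t)$ as well.
\end{proof}

\vspace{1cm}
\noindent{\bf\LARGE Appendix}
\appendix

\section{Proofs for Section \ref{ssec:mart}}

\subsection{Proof of Lemma \ref{lem:mixing}}\label{proof:mixing}

Given $Z_1=(x_1,\dots,x_k)$, the block $Z_{1+j}$ is produced by running $j-1$ cycles from $x_k$ and recording the next cycle.
Recording a cycle started from $\pi$ produces $\mu$.
Hence, for $j\geq1$,
\[
\|Q^j((x_1,\dots,x_k),\cdot)-\mu\|_{\TV}\leq\|\tilde K^{j-1}(x_k,\cdot)-\pi\|_{\TV}\leq2^q\{1+R(x_k)\}\,j^{-q}.
\]
The operator $\varphi\mapsto Q^j\varphi-\mu(\varphi)$ therefore has norm $\lesssim j^{-q}$ from $L^\infty$ to $L^1$.
It has norm at most $2$ on $L^s$, where $s=c(1-\delta)\geq1$.
Since $1/c=(1-\delta)/s$ and $1/b=(1-\delta)/s+\delta$, the Riesz--Thorin theorem shows that its norm from $L^c$ to $L^b$ is $\lesssim j^{-q\delta}$.
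Applying this entrywise and using $q\delta>1$ gives \eqref{eqn:mixing}.
The claim about $h$ is the case $(b,c)=(a,r)$.

Apply the same case to the functions $(x_1,\dots,x_k)\mapsto f(x_i)$.
As $1/a+1/r<1$, H\"older's inequality shows that \eqref{eqn:sigma} converges absolutely.
Grouping its terms by blocks gives
\[
k\Sigma=\mu(FF^\top)+\sum_{j=1}^\infty\mu\{F(Q^jF)^\top+(Q^jF)F^\top\}=\mu(v).
\]
The middle expression is the limit of $m^{-1}\mathrm{Var}\{\sum_{t=1}^mF(Z_t)\}$, so it is positive semidefinite. \qed

\subsection{Proof of Lemma \ref{lem:clip}}\label{proof:clip}

Here and in the next proof, put $\varepsilon=a/r$ and $H=|h|+|Qh|+|F|^{1/\varepsilon}$.
By \eqref{eqn:exponents} and Lemma~\ref{lem:mixing},
\begin{equation}\label{eqn:envelope}
a=p-1+\varepsilon,\qquad \mu(H^a)<\infty,\qquad |F|\leq H^\varepsilon,\qquad |v|\leq H^{1+\varepsilon}.
\end{equation}

We have $e=(h-u)-Q(h-u)$, and the $i$th coordinate of $h-u$ is $(h_i-\lambda)_+-(-h_i-\lambda)_+$.
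Let $w=(\pm h_i-\lambda)_+$.
By Jensen's inequality and $h-Qh=F$,
\[
w-Qw\leq(\pm h_i-\lambda)_+-(\pm Qh_i-\lambda)_+\leq|F|\,\ind(H>\lambda)\leq\lambda^{1-p}H^a .
\]
As $w-Qw$ has mean zero, its $L^1$ norm is twice the mean of its positive part.
Thus $\|e\|_1\lesssim\lambda^{1-p}$.

Next, $v_\lambda=(F-e)u^\top+(Qu)(F-e)^\top$, so
\[
v-v_\lambda=F(h-u)^\top+\{Q(h-u)\}F^\top+eu^\top+(Qu)e^\top .
\]
The exponent conjugate to $r$ is $r'=a/(p-1)$, and $|h-u|\leq H\,\ind(H>\lambda)\leq\lambda^{2-p}H^{p-1}$.
Since $Q$ is a contraction of $L^{r'}(\mu)$,
\[
\|v-v_\lambda\|_1\leq2\|F\|_r\|h-u\|_{r'}+2\sqrt d\,\lambda\|e\|_1\lesssim\lambda^{2-p},
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:bracket}}\label{proof:bracket}

On $[j,j+1]$ let $Y_s=Qu(Z_j)+M_s-M_j$.
This bounded continuous martingale runs from $Qu(Z_j)$ to $u(Z_{j+1})$.
Put
\[
A_j=u(Z_j)u(Z_j)^\top,\qquad N_j=\int_j^{j+1}\{Y\,\df Y^\top+(\df Y)Y^\top\}.
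\]
It\^o's formula for $YY^\top$ gives $A_{j+1}-\{A_j-v_\lambda(Z_j)\}=N_j+\qv{M}_{j+1}-\qv{M}_j$.
Summing over the integers $j$ in $I=[s,t)\in\mathcal{D}$,
\begin{equation}\label{eqn:ito}
\qv{M}(I)=\sum_{j\in I}v_\lambda(Z_j)+(A_t-A_s)-\sum_{j\in I}N_j .
\end{equation}
Let $z=v\,\ind(H\leq\lambda)$, $\bar z=z-\mu(z)$ and $y=v_\lambda-\Lambda-\bar z$.
Then
\begin{equation}\label{eqn:split}
\qv{M}(I)-|I|\Lambda=\sum_{j\in I}y(Z_j)+\left\{\sum_{j\in I}\bar z(Z_j)+(A_t-A_s)-\sum_{j\in I}N_j\right\}.
\end{equation}
By \eqref{eqn:envelope}, $|v-z|\leq\lambda^{2-p}H^a$.
Together with Lemma~\ref{lem:clip} and $\Lambda=\mu(v)$, this gives $\|y\|_1\lesssim\lambda^{2-p}$.
We claim that each of the three terms in braces has second moment $\lesssim|I|\lambda^{4-p}$.
Granting this, the triangle inequality in $\ell^2(\mathcal{D})$ and $\sum_{I\in\mathcal{D}}|I|=(\ell+1)\lambda^p$ yield
\[
E\Delta\lesssim\sum_{I\in\mathcal{D}}|I|\lambda^{2-p}+\left(\sum_{I\in\mathcal{D}}|I|\lambda^{4-p}\right)^{1/2}\lesssim\ell\lambda^2 .
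\]

For the first term, use \eqref{eqn:mixing} with the conjugate exponents $b=2/(1+\delta)$ and $c=2/(1-\delta)$.
From $a\delta=1-\varepsilon$ we get $a/c=p/2-1+\varepsilon$.
Since $p\leq4$, it follows from \eqref{eqn:envelope} that $|z|\leq\lambda^{2-p/2}H^{a/c}$.
Hence
\[
E\left|\sum_{j\in I}\bar z(Z_j)\right|^2\leq2|I|\,\|\bar z\|_c\sum_{i=0}^\infty\|Q^i\bar z\|_b\lesssim|I|\,\|z\|_c^2\lesssim|I|\lambda^{4-p}.
\]

The other two terms rest on a common estimate.
As $|u|\leq\min\{\sqrt d\,\lambda,H\}$, we have both $|u|^2\lesssim\lambda^2$ and $|u|^2\lesssim\lambda^{4-p}H^{p-2}$.
So, for all positive integers $i$ and $j$,
\begin{equation}\label{eqn:cross}
E\{|u(Z_i)|^2|v_\lambda(Z_j)|\}\lesssim\lambda^2\|v_\lambda-v\|_1+\lambda^{4-p}E\{H(Z_i)^{p-2}H(Z_j)^{1+\varepsilon}\}\lesssim\lambda^{4-p}.
\end{equation}
The last step uses Lemma~\ref{lem:clip} and H\"older's inequality, with $(p-2)+(1+\varepsilon)=a$.

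For the second term, stationarity gives $E|A_t-A_s|^2=2E\tr\{A_s(A_s-A_t)\}$.
Substitute for $A_s-A_t$ from \eqref{eqn:ito}.
We have $E\tr(A_sN_j)=0$ for $j\geq s$.
Also $\tr\{A_s\qv{M}(I)\}\geq0$, because both matrices are positive semidefinite.
Therefore, by \eqref{eqn:cross},
\[
E|A_t-A_s|^2\leq2\sum_{j\in I}E\tr\{A_sv_\lambda(Z_j)\}\lesssim|I|\lambda^{4-p}.
\]

For the third term, It\^o's formula shows that the finite variation part of $\df|Y|^4$ is at least $2|Y|^2\,\df\tr\qv{Y}$.
By the It\^o isometry and stationarity,
\[
E|N_j|^2\leq4E\int_j^{j+1}|Y|^2\,\df\tr\qv{Y}\leq2\mu(|u|^4-|Qu|^4)\leq4\mu(|u|^2\tr v_\lambda)\lesssim\lambda^{4-p}.
\]
Here we used $\alpha^2-\beta^2\leq2\alpha(\alpha-\beta)$ with $\alpha=|u|^2$ and $\beta=|Qu|^2$, and then \eqref{eqn:cross} with $i=j$.
The $N_j$ are martingale differences, so $E|\sum_{j\in I}N_j|^2\lesssim|I|\lambda^{4-p}$.
This proves the claim and the lemma. \qed

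\end{document}
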